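# 多分岐決定木における枝刈り省略の代償

Claude

*Autonomous unpublished manuscript*

**概要**

多分岐の決定木型ブースティングでは，葉の個数 $s$ をあらかじめ決めておき，枝刈りを行わない．本稿では，木を最後まで成長させてから葉 $s$ 個に最適に枝刈りした場合と比べて，訓練誤差が何倍になるかを調べる．達成可能な最良の比は，決定性アルゴリズムでは $\Theta(\sqrt s)$，乱択アルゴリズムでは $\Theta(\log s)$ である．

# The price of not pruning a decision tree with multi-way branching

**Abstract**

The multi-way boosting algorithm studied by Mansour and McAllester and by Hatano grows a tree to a prescribed number $s$ of leaves and never prunes it. We ask how much such an algorithm must lose against the best $s$-leaf pruning of the fully grown tree. If the splits have advantage $\gamma\ge0$, the best possible ratio of impurities is $\Theta(\min\{1/\gamma,\sqrt s\})$ for deterministic algorithms and $\Theta(\min\{1/\gamma,\log s\})$ for randomized ones, for arbitrary numbers of branches. We also determine the ratio against prunings of every smaller size. For $\gamma=0$, the best earlier bound known to us is Binev's ratio $s$ for binary trees.

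## 1 Introduction

Learning algorithms such as CART [5] and C4.5 [13] grow a large decision tree and then prune it. The boosting theory of decision trees concerns a more economical procedure, which stops when the tree has $s$ leaves. Kearns and Mansour [10] analyzed it for binary splits. Mansour and McAllester [11] admitted splits with different numbers of branches, and Hatano [8] derived their error bound $s^{-\gamma}$ from a game on the weights of the leaves. Here $\gamma$ is the advantage of the weak hypotheses.

Hatano presents the fixed target size as an alternative to pruning. The worst-case bound does not tell us what this alternative costs on a given sample. A pruning algorithm sees which subtrees pay off before it allots its leaves, whereas a growing algorithm must spend leaves to find out. With multi-way branching, one mistake may consume a large part of the budget.

We determine this cost up to constant factors. We compare a tree grown to at most $s$ leaves with the best pruning that has at most $n\le s$ leaves. Put $r=s-n+1$. The best achievable ratios are

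$$\Theta\big(\min\{1/\gamma,\ \sqrt s,\ s/r\}\big)\qquad\text{and}\qquad\Theta\big(\min\{1/\gamma,\ \log(2s/r)\}\big)$$

for deterministic and randomized algorithms respectively.

The closest earlier work is the adaptive tree approximation of Binev and DeVore [3], which treats the case $\gamma=0$. For binary trees, Binev [2] obtained the ratio $s/r$. Binev, Fierro and Veeser [4] extended this to more general subdivisions, but they count subdivisions rather than leaves. For $\gamma=0$ the bounds compare as follows.

| | $n=s$ | $n=(1-\varepsilon)s$, $\varepsilon\ge s^{-1/2}$ |
|---|---|---|
| Binev [2], binary | $s$ | about $1/\varepsilon$ |
| This paper, deterministic, multi-way | $\Theta(\sqrt s)$ | $\Theta(1/\varepsilon)$ |
| This paper, randomized, multi-way | $\Theta(\log s)$ | $\Theta(\log(2/\varepsilon))$ |

We borrow several ideas. The sum of reciprocal weights along a path is from [2]. Setting aside costly items at each doubling of the weight comes from the offline sequencing algorithm of Epstein et al. [7]. Our random keys are those of priority sampling [6]. They play the role of the random thresholds in the nonclairvoyant scheduling algorithm of Kalyanasundaram and Pruhs [9], analyzed sharply by Becchetti and Leonardi [1]. Our lower bounds adapt the scheduling adversaries of Motwani, Phillips and Torng [12].

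## 2 Preliminaries

Let $S$ be a sample with labels in $\{0,1\}$. Let $G$ be a pseudo-entropy function as in [8]: it is concave, it is at least $\min(q_0,q_1)$, and it vanishes exactly on pure label distributions. For a node $v$ of a decision tree, let $w_v$ be the fraction of $S$ that reaches $v$, and let $q_{0|v},q_{1|v}$ be the label frequencies there. The *weight* of $v$ is

$$W_v\overset{\text{def}}{=}w_v\,G(q_{0|v},q_{1|v}).$$

For a tree $T$, let $|T|$ be the number of its leaves and $W(T)$ the sum of their weights. The training error of $T$ is at most $W(T)$, with equality when $G=\min$.

A *splitter* assigns a branching function to each impure subsample. For example, it may maximize the gain divided by $\lceil\log K\rceil$, where $K$ is the number of branches, as in [8, 11]. Trivial splits are allowed. Applying the splitter recursively gives the *full tree*. Unlike [8, 11], we do not let the split depend on the size of the current tree, so the full tree does not depend on the order of growth.

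**Definition 2.1.** Let $0\le\gamma<1$. A *$\gamma$-tree* is a rooted tree, possibly infinite, with weights $W_v\ge0$. A node of weight zero has no children. A node $v$ of positive weight has a finite number $K_v\ge2$ of children, whose weights sum to at most $(1-\gamma)W_v$. Its *cost* is $c_v=K_v-1$.

By concavity, every full tree is a $0$-tree. This holds even if $G=\min$ and the splitter uses some other criterion, so our bounds for $\gamma=0$ apply to the training error of any splitter. If every split has advantage at least $\gamma$ with respect to $G$, the full tree is a $\gamma$-tree. We read $1/0$ as $\infty$, and $\log$ has base 2.

A *pruning* $T$ is obtained by expanding a finite set $I(T)$ of nodes of positive weight that is closed under taking ancestors. For a set $Q$ of nodes, $W(Q)$ and $c(Q)$ denote its total weight and total cost. Thus $|T|=1+c(I(T))$. Let $\mathrm{opt}_n$ be the least weight of a pruning with at most $n$ leaves.

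**Leaf Selection Problem**

- A $\gamma$-tree is fixed and hidden. The learner is given integers $s\ge n\ge1$ and starts with the single-leaf tree $T$.
- The learner sees the weights of the nodes of $T$ and of the children of its leaves. That is, it may call the splitter at every current leaf.
- At each step it stops or expands a leaf, keeping $|T|\le s$. An expansion cannot be undone.

**Learner's goal:** To make $W(T)$ small compared with $\mathrm{opt}_n$.

**Definition 2.2.** The *ratio* of a learner is the least $\rho\ge1$ such that $\mathbb E\,W(T)\le\rho\cdot\mathrm{opt}_n$ on every $\gamma$-tree. We write $\rho_{\rm det}(s,n,\gamma)$ and $\rho_{\rm rand}(s,n,\gamma)$ for the infimum over deterministic and over randomized learners.

Throughout, $r=s-n+1$ and $\sigma=\mathrm{opt}_n$, and $T^*$ is a fixed pruning that attains $\mathrm{opt}_n$. A node of positive weight is *good* if it lies in $I(T^*)$, and *bad* otherwise.

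**Proposition 2.3.**

1. *A set of bad nodes, none an ancestor of another, has weight at most $\sigma$.*
2. *Let $T$ be a pruning and $B$ the set of bad nodes in $I(T)$. The bad leaves of $T$ have total weight at most $\sigma-\gamma W(B)$. In particular, $\gamma W(B)\le\sigma$.*

*Proof.* Every bad node lies at or below a leaf of $T^*$, which gives the first claim. For the second, start from $T^*$ and expand the nodes of $B$ from the top down. Expanding $v$ lowers the weight by at least $\gamma W_v$. Every bad leaf of $T$ is a leaf of the resulting tree. □

## 3 Algorithm (binary case)

We first consider binary trees. The algorithm **BIN-TOPDOWN** of [8] always expands a heaviest leaf.

**Proposition 3.1.** *On binary $\gamma$-trees with $\gamma>0$, this rule gives $W(T)\le\sigma/\gamma$.*

*Proof.* We may assume $W(T)>0$, so that $|T|=s$. Let $B=I(T)\setminus I(T^*)$. The number of good leaves of $T$ is at most $|I(T^*)\setminus I(T)|\le|B|$. No leaf of $T$ is heavier than an expanded node, so the good leaves weigh at most $W(B)$. By Proposition 2.3,

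$$W(T)\le\sigma+(1-\gamma)W(B)\le\sigma/\gamma.\qquad\square$$

For $\gamma=0$ the following is known. We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$.

**Theorem 3.2 (Binev [2, Theorem 2.1]).** *On a binary $0$-tree, always expand a leaf $v$ of positive weight that minimizes $\sum_{u\preceq v}1/W_u$. Then $W(T)\le(s/r)\,\sigma$.*

We will not use this theorem in our proofs. Two examples with $n=s$ show that the known rules do not suffice. In both, all nodes not mentioned have weight zero.

**Example 3.3.** Let the root of a binary tree have two children. One begins a path of $M$ nodes of weight $w$. The other has weight $2w/M$. Let $s=M+2$, so that $\sigma\le2w/M$. Binev's rule expands the second child before it finishes the path, and so does the rule that maximizes the gain. Both end with weight $w$, so their ratio is $\Omega(s)$.

**Example 3.4.** Let the root have $M$ children of weight $w$ and cost $1$, and one child of weight $2w$ and cost $M$. Let $s=2M+1$. The heaviest-leaf rule ends with weight $Mw$, while $\sigma\le2w$. With multi-way branching its ratio is therefore $\Omega(s)$, even for $\gamma=1/2$.

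## 4 Algorithm (multi-way case)

Our algorithm holds back leaves that appear expensive to finish. Suppose that the budget runs out while the held leaves are untouched and weigh much more than $\sigma$. Then $T^*$ has paid for most of them. We will show that this payment is at least what the algorithm spent on bad nodes, so the budget cannot have run out. As $\sigma$ is unknown, we hold back leaves at every scale.

Put $\Lambda=14+\lceil\log(s/r)\rceil$. There is one *guard* for each *type* $j\in\{1,2,3\}$ and each *scale* $x\in\{2^i:i\in\mathbb Z\}$. This guard has the parameter $\beta=x/m_j$, with $m_j\ge1$ given below. A node $v$ is *light* for the guard if $0<W_v\le\beta$. For a light node define

$$A_v=\sum_{u\preceq v,\ u\text{ light}}\frac{c_u}{W_u},\qquad A_v^-=A_v-\frac{c_v}{W_v},\qquad \mu_v=A_v^\Lambda-(A_v^-)^\Lambda .$$

The guard gives each light node a *key* $\kappa_v$.

| type $j$ | $m_j$ | key $\kappa_v$ |
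|---|---|---|
| 1 | $1$ | $c_v/W_v$ |
| 2 | $1+\min\{\sqrt s,\,s/r\}$ | $A_v$ |
| 3 | $256\Lambda$ | $\mu_v/U_v$ |

The variables $U_v$ are independent and uniform on $(0,1]$. Each is drawn once, when $v$ enters the current tree.

The guard orders its light nodes by decreasing key, breaking ties by order of entry. The *front* of a set of light nodes is its shortest initial segment of weight at least $x$, or the whole set if there is no such segment. A front weighs less than $x+\beta\le2x$. At each step the guard *holds* the front of the set of current light leaves.

The *rank* of a leaf of positive weight is the least scale of a guard that holds it. The rank is at least the weight of the leaf. It is less than $2W(T)$, because a guard of type 1 with $x\ge W(T)$ holds every leaf of positive weight. Hence only logarithmically many scales need to be examined. Figure 1 gives the algorithm.

```
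GUARD-TOPDOWN(s, n)
begin
  T ← the single-leaf tree;
  While W(T) > 0 do
    v ← a leaf of positive weight with the largest rank;
    If |T| + c_v > s then leave the loop;
    T ← T with v expanded;
  end-while
  Output T;
end.
```

Figure 1: Algorithm **GUARD-TOPDOWN**

Ties in rank are broken by any fixed rule. The *deterministic version* omits the guards of type 3. Neither version needs to know $\gamma$, and both call the splitter fewer than $2s$ times.

## 5 Analysis

Our main results are the following. We have not tried to optimize the constants.

**Theorem 5.1.** *On every $\gamma$-tree, both versions of* **GUARD-TOPDOWN** *always output a tree $T$ with $|T|\le s$ and*

$$W(T)\le48\min\{1/\gamma,\ \sqrt s,\ s/r\}\cdot\mathrm{opt}_n .$$

*The randomized version also satisfies $W(T)\le6144\,\Lambda\cdot\mathrm{opt}_n$ with probability at least $1-2^{-\Lambda}$, and*

$$\mathbb E\,W(T)\le(6144\,\Lambda+1)\cdot\mathrm{opt}_n .$$

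**Theorem 5.2.** *For all $s\ge n\ge1$ and $0\le\gamma<1$,*

$$\rho_{\rm det}(s,n,\gamma)=\Theta\big(\min\{1/\gamma,\sqrt s,s/r\}\big),\qquad \rho_{\rm rand}(s,n,\gamma)=\Theta\big(\min\{1/\gamma,\log(2s/r)\}\big),$$

*with absolute constants. The lower bounds hold already for binary trees.*

In particular, for $n=s\ge2^{1/\gamma}$, the rule of Proposition 3.1 is optimal on binary trees up to a constant factor, even among randomized learners.

### 5.1 Analysis of the deterministic guards

Let $T$ be the output. Call a node *chosen* if the algorithm selected it, including a final node that did not fit in the budget. Let $B$ be the set of chosen bad nodes, and $D$ the set of good nodes that were not chosen.

If $W(T)>0$, the algorithm stopped at a node that did not fit. The chosen nodes then cost at least $s$, while the good nodes cost at most $n-1$. Hence

$$c(B)\ge c(D)+r. \tag{1}$$

If $\sigma=0$ there are no bad nodes, so (1) is impossible and $W(T)=0$. From now on we assume $\sigma>0$. We consider only guards with $\beta\ge\sigma$, for which every bad node is light.

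**Lemma 5.3.** *Fix a guard of scale $x$ with $\beta\ge\sigma$, and suppose that $W(T)\ge12x$. Then there are a number $\kappa^*$ and a set $R\subseteq D$ of light leaves of $T$ such that*

1. *$W(R)\ge x-\sigma$, and every node of $R$ has key at least $\kappa^*$;*
2. *every chosen light node has key at most $\kappa^*$;*
3. *the light nodes of $T$ with key greater than $\kappa^*$ have total weight less than $x$.*

*Proof.* Suppose that the algorithm chooses a leaf while this guard holds it. At that moment every leaf of positive weight has rank at most $x$. The current weight is therefore less than $3\cdot2(x+x/2+\cdots)=12x$. The weight never increases, so this contradicts the hypothesis. Thus the algorithm never chooses a leaf held by this guard.

We claim that at every choice, the guard holds the front of the set of *all* light nodes of the current tree, internal nodes included. This is clear at the first choice. Assume it for all earlier choices. Each light internal node was outside that front when it was chosen. It was thus preceded by nodes of total weight at least $x$, and it still is, since keys do not change. So the front of all light nodes consists of leaves, and it equals the front of the light leaves. This proves the claim.

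Let $F$ be the front at the last choice, when the current tree is $T$. It contains no chosen node. By (1), $B$ is nonempty, so some light node of $T$ lies outside $F$. Hence $W(F)\ge x$. Let $\kappa^*$ be the least key in $F$, and let $R$ be the set of good nodes of $F$. Claim 1 follows from Proposition 2.3. Claims 2 and 3 follow from the definition of the front. □

**Lemma 5.4.** *If $\gamma>0$, then $W(T)<48\sigma/\gamma$.*

*Proof.* Take the guard of type 1 with $2\sigma/\gamma\le x<4\sigma/\gamma$. If $W(T)\ge12x$, then Lemma 5.3 and Proposition 2.3 give

$$c(B)\le\kappa^*W(B)\le\kappa^*\sigma/\gamma\le\kappa^*(x-\sigma)\le\kappa^*W(R)\le c(R)\le c(D).$$

This contradicts (1). □

For the other two types we represent costs as areas. Give each node $v$ an interval $J_v$ of length $W_v$, so that the children of $v$ receive disjoint subintervals of $J_v$. Fix a guard with $\beta\ge\sigma$, and associate with each light node the rectangle $J_v\times(A_v^-,A_v]$. Its area is $c_v$.

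The light nodes whose intervals contain a given point $z$ form a path. Their rectangles are stacked over $z$ from height $0$ without gaps. Define

$$a(z)=\sum_{\substack{v\text{ light and chosen}\\ z\in J_v}}\frac{c_v}{W_v},\qquad g(z)=\sum_{\substack{v\text{ light and good}\\ z\in J_v}}\frac{c_v}{W_v}.$$

The chosen nodes and the good nodes are both closed under taking ancestors. So their rectangles over $z$ fill exactly $(0,a(z)]$ and $(0,g(z)]$. Let $J^*$ be the union of the intervals of the leaves of $T^*$. It has measure $\sigma$ and contains the interval of every bad node. Therefore

$$c(B)\le\int_{J^*}a(z)\,dz,\qquad \int g(z)\,dz\le c(I(T^*))<s. \tag{2}$$

**Lemma 5.5.** *$W(T)<48\min\{\sqrt s,s/r\}\,\sigma$.*

*Proof.* Put $y=\min\{\sqrt s,s/r\}\ge1$, so that $m_2=y+1\le2y$. Take the guard of type 2 with $\sigma\le\beta<2\sigma$. Its scale satisfies $12x<48y\sigma$. Suppose that $W(T)\ge12x$, and apply Lemma 5.3.

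We have $W(R)\ge x-\beta=y\beta$. Each node of $R$ weighs at most $\beta$, so $c(D)\ge|R|\ge y$.

The intervals of the nodes of $R$ are disjoint, and $g\ge\kappa^*$ on each of them. By (2), $\kappa^*y\beta<s$. Also $a\le\kappa^*$ everywhere, so (2) gives $c(B)\le\beta\kappa^*<s/y$.

Now (1) implies $y+r<s/y=\max\{\sqrt s,r\}$. This is false, since $y=\sqrt s$ whenever $r\le\sqrt s$. □

### 5.2 Analysis of the random guards

In Lemma 5.5 we could charge only one unit of cost to each held node, since $T^*$ might stop immediately below it. Random keys make it unlikely that most held nodes lie so close to the top of the good region. We need the following standard estimate.

**Lemma 5.6.** *Fix a guard of type 3, a number $\tau>0$, and nonrandom numbers $y_v\in[0,\beta]$ for its light nodes. Let $V$ be the set of light nodes of $T$. Let $X_v$ indicate that $\kappa_v\ge\tau$, and put $p_v=\min\{1,\mu_v/\tau\}$. Each of the following inequalities fails with probability at most $e^{-2\Lambda}$:*

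$$\sum_{v\in V}y_vp_v\le2\sum_{v\in V}y_vX_v+4\Lambda\beta,\qquad \sum_{v\in V}y_vX_v\le2\sum_{v\in V}y_vp_v+2\Lambda\beta .$$

*Proof.* Reveal the variables $U_v$ one at a time, as the nodes enter the tree. There are fewer than $2s$ of them. The next node is determined by the values revealed so far, and if it is light, its indicator has conditional mean $p_v$. For $0\le t\le1$,

$$\mathbb E\,e^{-tX_v}=1-p_v(1-e^{-t})\le e^{-p_vt/2},\qquad \mathbb E\,e^{tX_v}=1+p_v(e^t-1)\le e^{2p_vt}.$$

Take $t=y_v/\beta$. The running products of $\exp(y_v(p_v/2-X_v)/\beta)$ and of $\exp(y_v(X_v-2p_v)/\beta)$ are then supermartingales. Apply Markov's inequality to their final values. □

**Lemma 5.7.** *In the randomized version, $W(T)<6144\,\Lambda\sigma$ with probability at least $1-2^{-\Lambda}$.*

*Proof.* Take the guard of type 3 with $\sigma\le\beta<2\sigma$. Its scale is $x=256\Lambda\beta$, so it suffices to show that $W(T)<12x$. The choice of $\Lambda$ ensures $2^{-\Lambda}s\le r$ and $768\Lambda\le2^\Lambda$.

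*Step 1: the likely events.* Let $i^*=\Lambda(2\Lambda+2)$. For $0\le i\le i^*$ put

$$\theta_i=\frac{2^{i/\Lambda}\,r}{4\beta},\qquad \tau_i=\theta_i^\Lambda,\qquad \delta_i=\frac{\theta_i}{50\Lambda}.$$

Note that $\tau_{i+1}=2\tau_i$. For a good light node $v$, let $Y_{v,i}$ be the measure of the set

$$\{z\in J_v:\ g(z)<A_v^-+\delta_i\}.$$

For a bad node put $Y_{v,i}=0$. These numbers lie in $[0,\beta]$ and are not random. By Lemma 5.6, outside an event of probability at most $2(i^*+1)e^{-2\Lambda}\le2^{-\Lambda-1}$, we have for every $i$

$$\sum_{v\in V}W_v\min\{1,\mu_v/\tau_i\}\le2\sum_{v\in V,\ \kappa_v\ge\tau_i}W_v+4\Lambda\beta, \tag{3}$$

$$\sum_{v\in V,\ \kappa_v\ge\tau_i/2}Y_{v,i}\le\frac4{\tau_i}\sum_{v\in V}Y_{v,i}\,\mu_v+2\Lambda\beta. \tag{4}$$

We need one more event. Regard $U_v$ as drawn for every good light node, whether or not it enters $T$. Let $O$ be the union of the intervals of the good light nodes with key at least $\tau_{i^*}$. The values $\mu_v$ of the good light nodes over a point $z$ sum to $g(z)^\Lambda$. Hence

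$$\Pr[z\in O]\le\min\{1,(g(z)/\theta_{i^*})^\Lambda\}\le g(z)/\theta_{i^*}.$$

Since $\theta_{i^*}=4^\Lambda r/\beta\ge2^\Lambda s/\beta$, the expected measure of $O$ is at most $2^{-\Lambda}\beta$ by (2). So $O$ has measure less than $2\beta$, except with probability at most $2^{-\Lambda-1}$.

Assume that all these events hold and that $W(T)\ge12x$. We derive a contradiction. Take $R$ and $\kappa^*$ from Lemma 5.3. As $W(R)\ge x-\beta>2\beta$, the bound on $O$ gives $\kappa^*<\tau_{i^*}$. Let $i$ be the least index with $\kappa^*<\tau_i$. We drop this index from $\theta_i,\tau_i,\delta_i$ and $Y_{v,i}$.

*Step 2: the cost of $B$.* Every chosen light node has $\mu_v\le\kappa_v\le\kappa^*<\tau$. The nodes of $V$ with key at least $\tau$ weigh less than $x$. Telescoping over each point and applying (3), we get

$$\int a(z)^\Lambda dz=\sum_{v\text{ light and chosen}}W_v\mu_v\le(2x+4\Lambda\beta)\tau\le3x\tau. \tag{5}$$

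By (1), (2) and Hölder's inequality,

$$r\le c(B)\le\sigma^{1-1/\Lambda}(3x\tau)^{1/\Lambda}\le(768\Lambda)^{1/\Lambda}\beta\theta\le2\beta\theta. \tag{6}$$

Since $2\beta\theta_0<r$, it follows that $i\ge1$. By minimality of $i$, every node of $R$ has key at least $\tau/2$.

*Step 3: little of $R$ is near the top of the good region.* Write $\sum_{v\in V}Y_v\mu_v=\int\varphi(z)\,dz$, where $\varphi(z)$ is the sum of $\mu_v$ over the good nodes $v\in V$ with $z\in J_v$ and $A_v^->g(z)-\delta$. The height intervals $(A_v^-,A_v]$ of these nodes are disjoint and lie in $(g(z)-\delta,g(z)]$. Thus

$$\varphi(z)\le\Lambda\delta\,g(z)^{\Lambda-1}=\frac{\theta\,g(z)^{\Lambda-1}}{50}.$$

If $g(z)\le\theta/2$, this gives

$$\varphi(z)\le\frac2{25}\,2^{-\Lambda}\,\frac{\tau\,g(z)}{\theta}.$$

Suppose instead that $g(z)>\theta/2$ and $\varphi(z)>0$. Then some $v\in V$ over $z$ has $A_v^->g(z)-\delta$. All proper ancestors of $v$ were chosen, so

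$$a(z)\ge A_v^->g(z)\Big(1-\frac1{25\Lambda}\Big).$$

By Bernoulli's inequality, $a(z)^\Lambda\ge\frac{24}{25}g(z)^\Lambda$. Therefore

$$\varphi(z)\le\frac{g(z)^\Lambda}{25}\le\frac{a(z)^\Lambda}{24}.$$

We add the bounds from the two cases and integrate. By (2), (5) and (6),

$$\frac1\tau\sum_{v\in V}Y_v\mu_v\le\frac x8+\frac2{25}\cdot\frac{2^{-\Lambda}s}{\theta}\le\frac x8+\frac2{25}\cdot\frac r\theta\le\frac x8+\frac{4\beta}{25}.$$

Now (4) gives

$$\sum_{v\in R}Y_v\le\frac x2+\beta+2\Lambda\beta. \tag{7}$$

*Step 4: the cost of $D$.* Each $v\in R$ is a leaf of $T$ that was not chosen. So $v$ and its good descendants lie in $D$. Their total cost is

$$\int_{J_v}\big(g(z)-A_v^-\big)\,dz\ge\delta\,(W_v-Y_v).$$

These sets of nodes are disjoint for different $v\in R$. From $W(R)\ge x-\beta$, (7) and (6),

$$c(D)\ge\delta\Big(\frac x2-2\beta-2\Lambda\beta\Big)=(126\Lambda-2)\,\delta\beta\ge100\Lambda\delta\beta=2\beta\theta\ge c(B).$$

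This contradicts (1). □

**Proof for Theorem 5.1**

The first bound is given by Lemmas 5.4 and 5.5, which hold for all values of the variables $U_v$. The second is Lemma 5.7. By the first bound, the exceptional event contributes at most $2^{-\Lambda}\cdot48(s/r)\sigma\le\sigma$ to the expectation. □

### 5.3 Lower bounds

Let $k\ge2$ be an integer with $k\le1/\gamma$, and put $\eta=1-1/k$. Let $M$ be a power of two. Given integers $d\ge0$ and $L_1,\dots,L_M\ge1$, we build a binary $\gamma$-tree with root weight $1/2$ from three parts, listed from the top down.

- The *stem* is a path of $d$ nodes. Each passes $\eta$ times its weight to the next node.
- The *fan* is a complete binary tree with $M-1$ nodes. Each passes $\eta/2$ times its weight to each child. Let $w$ be the common weight of the $M$ nodes immediately below the fan.
- The $i$-th of these nodes begins a *chain* of $L_i$ nodes, of weights $w,\eta w,\dots,\eta^{L_i-1}w$.

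All remaining children have weight zero. The number of nodes of positive weight is $N=d+M-1+\sum_iL_i$. A chain is *unfinished* in $T$ if its last node is not expanded.

**Fact 5.8.**

1. *$W(T)\ge\sum_{i\text{ unfinished}}\eta^{L_i-1}w$.*
2. *If some $j$ chains have total length at least $N-n+1$, then $\mathrm{opt}_n\le jw$.*

The first claim holds because the last nodes of the unfinished chains lie at or below leaves of $T$. For the second, expand every node of positive weight outside those $j$ chains.

**Lemma 5.9.** *If $k=\lfloor\min\{1/\gamma,\sqrt s,s/r\}\rfloor\ge64$, then $\rho_{\rm det}\ge k/(130e)$.*

*Proof.* Take $d=0$ and $2s/k\le M<4s/k$. Then $M\ge k$, $M\ge r$ and $n\ge s/2$. Run the learner on the tree in which all chains have length $k$. Let $t_i$ be the number of nodes that it expands in chain $i$. It finishes fewer than $s/k\le M/2$ chains.

Now put $L_i=\min\{k,t_i+2\}$. The learner has seen nothing of chain $i$ below its node number $t_i+2$, so it behaves identically on the new tree. The same chains are unfinished. Since $\eta^{k-1}\ge1/e$, Fact 5.8 gives $W(T)\ge Mw/(2e)$.

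In the new tree $N\le(M-1)+(s-1)+2M$, so $N-n+1\le3M+r\le4M$. If $N<n$, then $\mathrm{opt}_n=0$ and the learner has no finite ratio. Otherwise the average length of a chain is at least

$$n/M-1\ge k/8-1\ge k/16.$$

The $\lceil64M/k\rceil\le M$ longest chains then have total length at least $4M$. By Fact 5.8, $\mathrm{opt}_n\le65Mw/k$. Comparing the two bounds proves the lemma. □

**Lemma 5.10.** *If $k=\lfloor\min\{1/\gamma,\log_3(s/(192r))\}\rfloor\ge256$, then $\rho_{\rm rand}\ge k/2048$.*

*Proof.* Put $b=16r$ and $P=bk/4$. Take $2b3^k\le M<4b3^k$, so that $3M\le s$. Choose $(L_1,\dots,L_M)$ uniformly among the $\binom{2M-1}{M-1}$ sequences of positive integers with sum $2M$. Choose $d\ge0$ so that $N=s-1+2P$.

*The optimum.* Counting sequences gives

$$\Pr[L_1>j]=\pi_j\overset{\text{def}}{=}\prod_{i=0}^{j-1}\frac{M-i}{2M-1-i},\qquad \Pr[L_1>j,\ L_2>j]=\pi_{2j}.$$

For $i<3k$ the factors decrease with $i$ and lie in $[1/3,2/3]$. Hence

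$$\pi_k\ge3^{-k},\qquad \pi_{2k}\le\pi_k^2,\qquad \pi_{3k}\le3^{-k}.$$

The number of chains longer than $k$ thus has mean at least $2b$ and variance at most its mean. Let $\mathcal E$ be the event that this number is at least $b$. By Chebyshev's inequality, $\Pr[\mathcal E]\ge1-2/b\ge7/8$. Since $bk=4P\ge2P+r-1=N-n+1$, Fact 5.8 gives $\mathrm{opt}_n\le bw$ on $\mathcal E$.

*The learner.* Fix a deterministic learner. When a chain node enters $T$, the learner sees whether it is the last node of its chain. Write down 1 if it is and 0 if not. If two chain nodes enter together, take the left one first. After the learner stops, append the symbols of all remaining chain nodes, chain by chain and from the top down.

The result is a string of length $2M$ that has $M$ ones and ends in a one. The chain to which a symbol belongs is determined by the preceding symbols, so the string determines $(L_1,\dots,L_M)$. There are exactly $\binom{2M-1}{M-1}$ such strings, so the string is uniformly distributed among them. Let $Z$ be the number of ones among its last $P$ symbols. Then $Z\le P$ and

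$$\mathbb E Z=1+(P-1)\frac{M-1}{2M-1}\ge\frac P2 .$$

Let $u$ be the number of unfinished chains. We claim that $u\ge Z/2$. This is clear if $u\ge P/2$. It is also clear if the stem is not fully expanded, for then $u=M$.

In the remaining case, at least $N-(s-1)=2P$ nodes of the fan and the chains are unexpanded. At most $u$ of them are in the fan, because an unexpanded subtree of the fan has fewer nodes than there are chains below it. At most $u$ of them are chain nodes that have entered $T$. So at least $2P-2u>P$ symbols were appended after the learner stopped. The ones among these symbols belong to distinct unfinished chains. Hence $u\ge Z$, which proves the claim.

It follows that

$$\mathbb E[u\,\mathbf 1_{\mathcal E}]\ge\frac12\Big(\frac P2-\frac P8\Big)=\frac{3bk}{64}.$$

The expected number of chains longer than $3k$ is $M\pi_{3k}<4b$. By Fact 5.8, every other unfinished chain contributes at least $\eta^{3k}w\ge w/64$ to $W(T)$. Therefore

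$$\mathbb E[W(T)\mathbf 1_{\mathcal E}]\ge\frac{bw}{64}\Big(\frac{3k}{64}-4\Big)\ge\frac{k\,bw}{2048}.$$

By averaging, this holds for randomized learners too. For a learner of ratio $\rho$, the left side is at most $\rho\,\mathbb E[\mathrm{opt}_n\mathbf 1_{\mathcal E}]\le\rho\,bw$. □

**Proof for Theorem 5.2**

The upper bounds follow from Theorem 5.1, since $\Lambda=O(\log(2s/r))$. The lower bounds follow from Lemmas 5.9 and 5.10 when their hypotheses hold. When a hypothesis fails, the corresponding minimum is bounded by an absolute constant, and ratios are at least 1 by definition. □

**Remark 5.11.** The trees of this subsection arise from samples, with $W(T)$ equal to the training error. Take $G=\min$ and a balanced sample $S$ whose size makes all the numbers $|S|W_v$ integers. Suppose that a node has $p$ examples of its minority label and $p'\ge p$ of the other label. Its children are to have $p_1$ and $p_2$ errors, where $p_1+p_2\le p$. Send the first $p_1$ minority examples and the first $p'-p_2$ majority examples to the left child, and the rest to the right child. The children then have exactly $p_1$ and $p_2$ errors, and the split reveals nothing beyond their weights.

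So the lower bounds hold for the training error of every learner that uses the splitter as a black box at its current leaves. Some restriction of this kind is necessary, since a learner with unlimited access to the splitter can grow the full tree and prune it.
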